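# A Short Proof of the Equilibrium Transfer Bound Under Saddle-Point Assumptions

Claude

*Autonomous unpublished manuscript*

***Abstract*—Equilibrium transfer speeds up Nash Q-learning by reusing a strategy profile as long as no agent can gain more than a threshold τ by deviating from it. Hu, Gao, and An proved that the resulting update operator is a γ-contraction up to an additive error 2γτ, provided that each profile used is a saddle point of its one-shot game or is Pareto dominated by one. This paper proves their theorem by one chain of four inequalities, with no auxiliary lemma. Under the same assumptions, the proof lowers the error to γτ, which is optimal. We also prove the associated convergence result directly. In a finite discounted Markov game with bounded rewards, under the saddle-point assumptions and the usual sampling and learning-rate conditions, the learnt values converge with probability 1 to those of a Nash equilibrium policy when the thresholds tend to zero.**

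***Index Terms*—Approximate equilibrium, equilibrium transfer, multiagent reinforcement learning (MARL), Nash Q-learning, saddle point.**

## I. Introduction

Multiagent reinforcement learning (MARL) studies agents that learn to act in a shared environment. In equilibrium-based algorithms such as Nash Q-learning (NashQ) [2], the current value estimates define a one-shot game in every state, and the equilibrium payoffs of these games drive the updates. Solving a game at every step is costly. Hu, Gao, and An [1] therefore proposed equilibrium transfer, which keeps an old equilibrium until some agent's gain from deviating exceeds a threshold $\tau$.

The main theorem of [1] concerns the update operator $P_t$ of NashQ with equilibrium transfer (NashQTrans). Under saddle-point assumptions, recalled in Section III, it states that

$$\|P_tQ-P_t\hat Q\|\le\gamma\|Q-\hat Q\|+2\gamma\tau,$$

where $\gamma$ is the discount rate. Its proof estimates three payoff gaps: from the first transferred profile to a saddle point of the first game, from there to a saddle point of the second game, and from there to the second transferred profile. The middle estimate is imported from [2]. The outer estimates use a best-response argument and the fact that all saddle points of a game have equal payoffs. We know of no other proof of this theorem.

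The first contribution of this paper is a proof that needs none of these estimates. We take one agent's saddle-point strategy in the first game and play it directly against the other agents' *transferred* strategies in the second. Four inequalities then give the theorem, and each is an instance of an assumption or a definition. Mixing the strategies of two games is the device that Hu and Wellman [2] used for exact equilibria. Our observation is that the second profile only has to be an approximate equilibrium. The threshold is then paid once, and the error falls to the optimal value $\gamma\tau$.

The second contribution concerns the convergence result that [1] deduces from its theorem by means of two further lemmas. For vanishing thresholds and the assumptions of [1], we prove it without those lemmas, citing only Banach's fixed point theorem and the martingale convergence theorem. The proof of the main theorem does not depend on this part.

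Section II fixes the notation, and Section III states the results. Section IV shows that the bounds are attained. Section V reviews earlier work, and Section VI concludes. Both proofs are in the Appendix.

## II. Multiagent Reinforcement Learning

### A. Preliminaries

*Definition 1 (Markov Game):* A finite Markov game has agents $k=1,\dots,n$ with $n\ge2$, a finite state set $S$, finite action sets $A_k$ with product $A$, reward functions $R_k:S\times A\to\mathbb R$, and transition probabilities $T(s,\vec a,s')$. Each agent maximizes its expected sum of rewards, discounted at a rate $0<\gamma<1$.

A *strategy profile* $\sigma=(\sigma_k,\sigma_{-k})$ consists of independent mixed strategies, one for each agent. A stationary policy $\pi$ assigns a profile $\pi(s)$ to each state. It is a *Nash equilibrium policy* if, from every initial state, no agent gains by unilaterally switching to another policy, even a history-dependent one. Its action-value function $Q_k^\pi(s,\vec a)$ is agent $k$'s expected discounted reward when $\vec a$ is played in $s$ and $\pi$ is followed afterward.

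A *one-shot game* is a tuple $U=(U_1,\dots,U_n)$ of functions $U_k:A\to\mathbb R$, and $U_k(\sigma)$ denotes the expected payoff under $\sigma$. A tuple $Q=(Q_1,\dots,Q_n)$ of functions on $S\times A$ defines a one-shot game $Q(s)$ in each state. Throughout, $\|\cdot\|$ is the largest absolute value of an entry. In particular,

$$\|Q-\hat Q\|=\max_{k,s,\vec a}|Q_k(s,\vec a)-\hat Q_k(s,\vec a)|.$$

*Definition 2 (Transfer Loss [1]):* The transfer loss of $\sigma$ in $U$ is $\max_k\max_{a_k}[U_k(a_k,\sigma_{-k})-U_k(\sigma)]$. By linearity, it is at most $\tau$ exactly when, for every agent $k$ and mixed strategy $p_k$,

$$U_k(p_k,\sigma_{-k})\le U_k(\sigma)+\tau. \tag{1}$$

*Definition 3 (Saddle Point [1], [2]):* A profile $\sigma^*$ is a saddle point of $U$ if, for every agent $k$ and profile $p$,

$$U_k(p_k,\sigma^*_{-k})\le U_k(\sigma^*)\le U_k(\sigma^*_k,p_{-k}). \tag{2}$$

### B. NashQ With Equilibrium Transfer

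We use the model of NashQTrans analyzed in [1, Definition 7], in which the loss of a backed-up profile is measured in the current game at the next state.

*Definition 4 (Update Operator):* For a threshold $\tau\ge0$, let

$$P_tQ_k(s,\vec a)=r_{k,t}(s,\vec a)+\gamma Q_k(s',\sigma), \tag{3}$$

where $\sigma$ is any profile with transfer loss at most $\tau$ in $Q(s')$. The sampled reward and next state $s'$ may depend on $(t,s,\vec a)$ but not on $Q$. The profile $\sigma$ may also depend on $Q$.

The learning process starts from a fixed $Q^0$. At time $t$, it visits a pair $(s_t,\vec a_t)$, observes rewards $r_{k,t}$ and a next state $s'_t$, and sets

$$Q_k^{t+1}(s,\vec a)=(1-\alpha_t(s,\vec a))\,Q_k^t(s,\vec a)+\alpha_t(s,\vec a)\left[r_{k,t}+\gamma Q_k^t(s'_t,\sigma_t)\right]. \tag{4}$$

Here $\sigma_t$ has transfer loss at most $\tau_t$ in $Q^t(s'_t)$, and $(\tau_t)$ is a bounded sequence of nonnegative thresholds.

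Let $\mathcal F_t$ be the history up to and including the choice of $(s_t,\vec a_t)$ and $\alpha_t$. Given $\mathcal F_t$, the state $s'_t$ has distribution $T(s_t,\vec a_t,\cdot)$, and $r_{k,t}$ has mean $R_k(s_t,\vec a_t)$. Rewards satisfy $|r_{k,t}|\le M$ for a constant $M$, which is automatic when $r_{k,t}=R_k(s_t,\vec a_t)$.

## III. Theoretical Analysis

### A. Assumptions

The four assumptions below are those of [1], with the same numbering.

*Assumption 1:* The process visits each pair $(s,\vec a)$ infinitely many times.

*Assumption 2:* For each pair, $0\le\alpha_t(s,\vec a)<1$, $\sum_t\alpha_t(s,\vec a)=\infty$, and $\sum_t\alpha_t(s,\vec a)^2<\infty$. Moreover, $\alpha_t(s,\vec a)=0$ unless $(s,\vec a)=(s_t,\vec a_t)$.

*Assumption 3:* Whenever a state is visited, its current one-shot game has a saddle point.

*Assumption 4:* Each backed-up profile is a saddle point of the game in which it is evaluated, or is Pareto dominated by a saddle point of that game.

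Thus, if $\sigma$ is backed up in a game $U$, then $U$ has a saddle point $\sigma^*$, possibly $\sigma$ itself, such that

$$U_k(\sigma)\le U_k(\sigma^*)\quad\text{for all }k. \tag{5}$$

When $P_tQ$ and $P_t\hat Q$ are compared, the saddle-point assumptions apply to both backups. The proof in [1] uses them in this way, and Example 2 shows that the theorem is false otherwise.

### B. Approximate Contraction

*Theorem 1:* For all $Q$ and $\hat Q$ whose backups satisfy Assumption 4,

$$\|P_tQ-P_t\hat Q\|\le\gamma\|Q-\hat Q\|+\gamma\tau. \tag{6}$$

This implies [1, Theorem 1], which has the error $2\gamma\tau$ under Assumptions 1–4. The proof is in Appendix A.

### C. Convergence

To describe the limit of the learning process, define agent $k$'s maximin value in a one-shot game by

$$v_k(U)=\max_{p_k}\min_{p_{-k}}U_k(p_k,p_{-k}). \tag{7}$$

Changing every payoff by at most $d$ changes $v_k$ by at most $d$. The right side of

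$$Q^*_k(s,\vec a)=R_k(s,\vec a)+\gamma\sum_{s'}T(s,\vec a,s')\,v_k(Q^*(s')) \tag{8}$$

is therefore a $\gamma$-contraction in $Q^*$. By Banach's theorem, a contraction of a nonempty complete metric space has exactly one fixed point, so (8) defines $Q^*$. Write $V_k^*(s)=v_k(Q^*(s))$.

*Theorem 2:* Suppose that the process (4) satisfies Assumptions 1–4 with probability 1, and let $\bar\tau=\limsup_t\tau_t$. Then, with probability 1,

$$\limsup_{t\to\infty}\|Q^t-Q^*\|\le\frac{\gamma\bar\tau}{1-\gamma}. \tag{9}$$

If $\tau_t\to0$, then $Q^t\to Q^*$ with probability 1, and $Q^*$ is the action-value function of a Nash equilibrium policy.

The proof is in Appendix B. It assumes nothing about the limiting games $Q^*(s)$.

## IV. Examples for Verifying Tightness

Both examples have one state, which we omit from the notation, and two agents with $A_1=A_2=\{0,1\}$.

*Example 1 (Both Bounds Are Attained):* Let $\tau>0$ and $R_k(\vec a)=\tau a_k$. For any constant $c$, the game $R+c$ has the saddle point $(1,1)$. The profile $(0,0)$ is Pareto dominated by it and has transfer loss $\tau$. Either profile may therefore be backed up.

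For $d\ge0$, back up $(1,1)$ in $Q=R+d$ and $(0,0)$ in $\hat Q=R$. Then $\|Q-\hat Q\|=d$ and $\|P_tQ-P_t\hat Q\|=\gamma d+\gamma\tau$, so (6) is an equality.

Next, start (4) at $Q^0=R$ with deterministic rewards and $\tau_t=\tau$, and always back up $(0,0)$. Then $Q^t=R$ for all $t$, whereas $Q^*=R+\gamma\tau/(1-\gamma)$. Hence (9) is also an equality. If losses must be strictly below $\tau$, rewards $\tau'a_k$ with $\tau'\uparrow\tau$ show that both constants remain optimal.

In this example, backing up $(0,0)$ at $Q^*$ gives $P_tQ^*=Q^*-\gamma\tau$. The identity $E[P_tQ^*]=Q^*$ in [1, Lemma 2] should thus be read with the exact equilibrium selected at $Q^*$. Our proofs do not use it.

*Example 2 (Assumption 4 Is Needed for Both Backups):* Let $Q_k(\vec a)=\hat Q_k(\vec a)=a_1a_2$ for both agents. The profile $(0,0)$ is a saddle point, and $(1,1)$ has zero transfer loss. Backing up the former in $Q$ and the latter in $\hat Q$ gives $\|P_tQ-P_t\hat Q\|=\gamma$. For $\tau<1/2$, this violates both (6) and the bound of [1].

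## V. Related Work

Three lines of work underlie this paper. The first is the analysis of NashQ by Hu and Wellman [2]. Bowling [3] found a gap in an earlier version of that analysis and repaired it with stronger assumptions. The saddle-point case in [2] compares two exact equilibria through a profile that mixes their strategies, and similar comparisons of exact equilibria appear in [4] and [5]. When both of our profiles are saddle points, Appendix A reduces to that argument. The operator, the assumptions, and the bound with error $2\gamma\tau$ are due to Hu, Gao, and An [1].

The second line concerns maximin values. The contraction argument for (8) goes back to Shapley [6]. In friend-or-foe Q-learning, Littman [7] used the fact that a saddle point, called an adversarial equilibrium there, pays each agent its maximin value. Inequality (14) below is the approximate form of this fact.

The third line is stochastic approximation. Tsitsiklis [8] proved convergence of asynchronous iterations with a maximum-norm contraction. Szepesvári and Littman [9] gave the version with a vanishing additive error that [1] invokes. Our probabilistic step is a standard argument of this type, written out for completeness. Controlling the noise through the tails of a convergent martingale is also standard; see, for example, [10].

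## VI. Conclusion

This paper simplifies the theory of equilibrium transfer in two ways.

1) Under the saddle-point assumptions of [1], the approximate contraction theorem follows from four inequalities, with the optimal additive error $\gamma\tau$.
2) Under Assumptions 1–4 and with bounded rewards, a direct argument bounds the asymptotic distance from the maximin values $Q^*$ by $\gamma\bar\tau/(1-\gamma)$. For vanishing thresholds, it gives convergence to Nash equilibrium values.

Assumption 4 remains restrictive. By Example 2, any extension of Theorem 1 must still impose some condition on the games or on the choice of equilibria.

## Appendix

### A. Proof of Theorem 1

Fix an entry $(k,s,\vec a)$ with sampled next state $s'$. Let $\sigma$ and $\hat\sigma$ be the profiles backed up in $U=Q(s')$ and $\hat U=\hat Q(s')$, and put $d=\|Q-\hat Q\|$. With the saddle point $\sigma^*$ of $U$ from (5),

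$$
\begin{aligned}
U_k(\sigma)&\le U_k(\sigma^*) &&\text{by Assumption 4} &&(10)\\
&\le U_k(\sigma_k^*,\hat\sigma_{-k}) &&\text{since }\sigma^*\text{ is a saddle point of }U &&(11)\\
&\le \hat U_k(\sigma_k^*,\hat\sigma_{-k})+d &&\text{since all entries differ by at most }d &&(12)\\
&\le \hat U_k(\hat\sigma)+\tau+d &&\text{since }\hat\sigma\text{ has loss at most }\tau\text{ in }\hat U. &&(13)
\end{aligned}
$$

The hypotheses are symmetric in the two games, so $|U_k(\sigma)-\hat U_k(\hat\sigma)|\le d+\tau$. The rewards in (3) cancel, and hence

$$|P_tQ_k(s,\vec a)-P_t\hat Q_k(s,\vec a)|=\gamma\,|U_k(\sigma)-\hat U_k(\hat\sigma)|\le\gamma d+\gamma\tau.\qquad\blacksquare$$

### B. Proof of Theorem 2

We use the following form of the martingale convergence theorem [11, Sec. 12.13]: a square-integrable martingale converges to a finite limit almost surely on the event that the conditional variances of its increments have a finite sum.

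*1) Error of a Backup:* If $\sigma$ has loss at most $\tau$ in $U$ and satisfies (5), then (1), (2), and (7) give

$$U_k(\sigma)\le\min_{p_{-k}}U_k(\sigma_k^*,p_{-k})\le v_k(U)\le\max_{p_k}U_k(p_k,\sigma_{-k})\le U_k(\sigma)+\tau. \tag{14}$$

Fix an agent $k$, and let $b_t=\gamma[Q_k^t(s'_t,\sigma_t)-V_k^*(s'_t)]$. Since $v_k$ is nonexpansive, (14) yields

$$|b_t|\le\gamma\left(\|Q^t-Q^*\|+\tau_t\right). \tag{15}$$

*2) Asymptotic Error:* By induction in (4), $\|Q^t\|\le\max\{\|Q^0\|,M/(1-\gamma)\}$. Thus $D=\limsup_t\|Q^t-Q^*\|$ is finite. Fix a pair $(s,\vec a)$, write $\alpha_t=\alpha_t(s,\vec a)$, and set

$$x_t=Q_k^t(s,\vec a)-Q_k^*(s,\vec a),\qquad w_t=r_{k,t}+\gamma V_k^*(s'_t)-Q_k^*(s_t,\vec a_t).$$

Because $\alpha_t=0$ unless $(s,\vec a)=(s_t,\vec a_t)$, the update (4) becomes

$$x_{t+1}=(1-\alpha_t)x_t+\alpha_t(b_t+w_t).$$

The variables $w_t$ are uniformly bounded, and $E[w_t\mid\mathcal F_t]=0$ by (8). As $\sum_t\alpha_t^2<\infty$, the series $\sum_t\alpha_tw_t$ converges with probability 1. Fix a sample path on which the assumptions hold and this series converges for every $(k,s,\vec a)$.

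The tails $m_t=\sum_{u\ge t}\alpha_uw_u$ tend to zero, and $y_t=x_t+m_t$ satisfies

$$y_{t+1}=(1-\alpha_t)y_t+\alpha_t(b_t+m_t).$$

Take any $c>\gamma(D+\bar\tau)$. By (15), there is a $t_0$ such that $|b_t+m_t|\le c$ for all $t\ge t_0$. For these $t$,

$$|y_{t+1}|-c\le(1-\alpha_t)(|y_t|-c).$$

Since $\sum_t\alpha_t=\infty$, we have $\prod_{t\ge t_0}(1-\alpha_t)=0$. Therefore $\limsup_t|x_t|=\limsup_t|y_t|\le c$. There are finitely many entries, so $D\le c$. Letting $c$ decrease to $\gamma(D+\bar\tau)$ gives $D\le\gamma(D+\bar\tau)$, which is (9).

*3) Equilibrium Property:* Suppose that $\tau_t\to0$, so that $Q^t\to Q^*$ on the chosen path. For each state $s$, Assumptions 1 and 3 supply saddle points of $Q^t(s)$ for infinitely many $t$. By compactness, a subsequence of them converges to a profile $\pi(s)$. The inequalities (2) pass to the limit, so $\pi(s)$ is a saddle point of $Q^*(s)$. By (14) with $\tau=0$,

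$$V_k^*(s)=Q_k^*(s,\pi(s))=\max_{p_k}Q_k^*(s,p_k,\pi_{-k}(s)). \tag{16}$$

Consider a play of the Markov game from $s_0=s$ in which the other agents follow $\pi_{-k}$ and agent $k$ follows any policy. Applying (16) and (8) for $h$ steps gives

$$V_k^*(s)\ge E\left[\sum_{t=0}^{h-1}\gamma^tR_k(s_t,\vec a_t)+\gamma^hV_k^*(s_h)\right],$$

with equality if agent $k$ follows $\pi_k$. Letting $h\to\infty$ shows that $\pi$ is a Nash equilibrium policy with state values $V^*$. Equation (8) then gives $Q^\pi=Q^*$. ■
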